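# The Exact Trade-off Between Semantic Support Protection and Recall in One-Shot Private Text Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao et al. recently proposed synthesizing texts from a one-time, differentially private (DP) summary of distributed embeddings, with the output kept away from semantically infrequent texts. We determine the worst-case cost of this protection in recall. There are $N$ users with unit-norm embeddings, and two fixed radii $r\le R<\sqrt2$. Texts with fewer than $t_0\approx N^\theta$ neighbors within $R$ must be avoided, and texts with $t$ neighbors within $r$ must be recovered. Let $\lambda=\frac{r^2(4-R^2)}{R^2(4-r^2)}$. For one-shot mechanisms and $\theta<\lambda<1$, the smallest possible $t$ is $N^\rho$ up to polylogarithmic factors, where

$$\rho=\frac2\pi\Big(\arctan w+\theta\arctan\frac\theta w\Big),\qquad w=\sqrt{\frac{\lambda^2-\theta^2}{1-\lambda^2}} .$$

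For $\theta>\lambda$, the gap closes and $t=(1+o(1))t_0$ suffices. For a single radius $R=r$, every $\theta<1$ forces $t=\Omega(N)$. The lower bound covers one-round robust shuffling and secure aggregation, as well as the algorithm of Bao et al. with any bucketing rule and any inverter. The upper bound uses one noisy sum, with large messages and an exhaustive decoder. The results are asymptotic, for constant $\varepsilon$, inverse-polynomial $\delta\le1/(100N)$, and at most $2^{\operatorname{polylog}N}$ possible texts.

**Keywords:** differential privacy, text synthesis, embedding, lower bounds

## 1 Introduction

A provider that learns from user texts has two goals: to reproduce what many users say, and to stay away from what few users say. Bao et al. [1] formalize the second goal as *semantic support protection* (SSP). Their algorithm, Fre-E2T, hashes embeddings into buckets, discards the light buckets, and converts noisy centroids of the others into texts. Users participate briefly, and no trusted curator is needed.

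In that work, a single radius and a single threshold separate the texts to be protected from the texts to be recovered. Recovery is evaluated experimentally. This leaves three questions.

**(1) Gap between the thresholds.** If texts with fewer than $t_0$ neighbors are protected, how many neighbors guarantee recovery?

**(2) Room for better components.** Can a better hash function or a better inverter close the gap?

**(3) Alternatives to bucketing.** Hashing only adds up evidence of closeness. Can a summary that also uses cancellation do better?

### 1.1 Our Contributions

We answer these questions for *one-shot* mechanisms, in which a user influences the output through a private channel that does not adapt to the other users' texts. The statements below hold in the asymptotic setting of Section 2, with $t_0\approx N^\theta$ and with $\lambda,\rho$ as in the abstract.

**(1) Exact trade-off.** For $\theta<\lambda<1$, the optimal recall threshold is $\widetilde\Theta(N^\rho)$, which exceeds $t_0$ by a power of $N$. For $\theta>\lambda$, it is $(1+o(1))t_0$. Protection therefore has a phase transition at $t_0=N^\lambda$.

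**(2) An exponent below that of hashing.** At $\theta=0$, the optimal exponent is $\frac2\pi\arcsin\lambda$. For $c=R/r>1$, this is strictly less than $1/c^2$, the optimal exponent of Euclidean locality-sensitive hashing [14]. Our protocol attains it with a signed kernel.

**(3) A limit for Fre-E2T.** The lower bound holds for every bucketing rule and every post-processing of the released counts and centroids. With one radius, as in [1], it gives $t=\Omega(N)$. A trusted curator needs only $t=2t_0+\operatorname{polylog}N$ in that case [9].

**(4) The local model.** We also determine the exponent for non-interactive local DP. At $\theta=0$, it is $\frac12+\frac1\pi\arcsin\lambda$.

## 2 Problem Definition

We identify texts with their embeddings, which form a known finite set $\mathcal X$ of unit vectors. A dataset is $V=(x_1,\dots,x_N)\in\mathcal X^N$, and a mechanism outputs a set $\widetilde V\subseteq\mathcal X$. We write
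$$n_r(y)=|\{i:\|x_i-y\|_2\le r\}| .$$

**Parameters.** We fix $0<r\le R<\sqrt2$, $\theta\in[0,1)$ and $\varepsilon>0$, and let $N\to\infty$. Throughout,
$$t_0=\lceil N^\theta\rceil+1,\qquad N^{-O(1)}\le\delta\le\frac1{100N},\qquad \log|\mathcal X|\le\operatorname{polylog}N .$$
Constants may depend on the fixed parameters, $\widetilde O$ hides powers of $\log N$, and logarithms are natural. The two radii correspond to the inner products $s_r=1-r^2/2$ and $s_R=1-R^2/2$, and
$$\lambda=\frac{1-s_r}{1+s_r}\cdot\frac{1+s_R}{1-s_R}\le\frac{r^2}{R^2}.$$

### 2.1 Differential Privacy Requirement

An algorithm is $(\varepsilon,\delta)$-DP if replacing one text changes the probability $p$ of any event to at most $e^\varepsilon p+\delta$ [7].

**Threat model.** In a *one-round robust protocol*, each user computes a message from their text, private coins and public coins. The server sees the public coins and the sum of the messages. This view must remain $(\varepsilon,\delta)$-DP when any set of at least $N/2$ users participates [5]. Shuffling is included, since a multiset union is a sum of histograms.

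Our lower bound applies to a larger class.

**Definition 1 (One-shot mechanism).** Let $\Lambda\ge1$. A mechanism is *$(\Lambda,\delta)$-one-shot* if the following holds for every choice of texts for the last $\lceil N/2\rceil$ users and every other user $i$. There are distributions $(W_x)_{x\in\mathcal X}$ and $W_\perp$ such that:

1. $W_x(S)\le\Lambda W_\perp(S)+\delta$ for all $x$ and all events $S$.
2. For every choice of texts for the remaining users, there is a randomized map $F$ such that, for all $x$, the output with $x_i=x$ is within total variation distance $\delta$ of $F(W_x)$.

One-round robust protocols are $(e^\varepsilon,\delta)$-one-shot. Let $W_x$ consist of the public coins and the sum of the messages of user $i$ and the last $\lceil N/2\rceil$ users. Let $W_\perp=W_{x_0}$ for any fixed $x_0$. The map $F$ adds the missing messages and runs the server. Section 6.1 shows that Fre-E2T is also one-shot, although it has two phases.

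### 2.2 Semantic Support Protection and Recall

**Definition 2 (Recall threshold).** A mechanism *achieves recall threshold $t$* if there is a tolerance $r^*\ge0$ such that, for every dataset $V$ and every $v\in V$:

- **Protection.** If $n_R(v)<t_0$, then $\Pr[\operatorname{dist}(v,\widetilde V)\le r^*]\le1/3$.
- **Recall.** If $n_r(v)\ge t$, then $\Pr[\operatorname{dist}(v,\widetilde V)\le r^*]\ge2/3$.

The first condition is $(R,t_0,r^*,1/3)$-SSP as defined in [1].

For $0\le\theta\le\lambda\le1$, define
$$\rho(\theta,\lambda)=\theta+\frac2\pi\int_\theta^\lambda\sqrt{\frac{x^2-\theta^2}{1-x^2}}\,\frac{dx}x. \tag{1}$$
Taking the square root as the new variable gives the closed form in the abstract. In particular,
$$\rho(0,\lambda)=\tfrac2\pi\arcsin\lambda,\qquad \rho(\lambda,\lambda)=\lambda,\qquad \rho(\theta,1)=1 .$$

**Theorem 1 (Optimal recall threshold).** With the parameters above, the following hold.

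**(a)** Let $\theta<\lambda\le1$ and $\mathcal X=\{\pm d^{-1/2}\}^d$ with $d=\lceil6\log^5N\rceil$. If an $(O(1),\delta)$-one-shot mechanism achieves recall threshold $t$, then $t=\Omega(N^{\rho(\theta,\lambda)})$.

**(b)** Let $\theta<\lambda<1$. For every $\mathcal X$, a one-round robust protocol achieves $t=\widetilde O(N^{\rho(\theta,\lambda)})$.

**(c)** Let $\lambda<1$ and fix $\gamma>0$. For every $\mathcal X$, a one-round robust protocol achieves $t=(1+o(1))t_0+\widetilde O(N^{\lambda+\gamma})$. For $\theta>\lambda$ and small $\gamma$, this is $(1+o(1))t_0$.

## 3 Related Work

The problem comes from Bao et al. [1]. The closest algorithmic work is on private approximate near neighbor counting. Andoni et al. [2] and Aumüller et al. [4] use locality-sensitive filters to obtain an additive error that is a small power of $N$, together with fast queries. We give up fast queries and identify the optimal power for one-shot mechanisms. Releasing kernel sums through noisy features is standard [18]. Our contribution there is the choice of kernel.

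With a trusted curator, PREM [9] answers all the counts $n_r(y)$ within a factor $1\pm0.1$ and an additive $\operatorname{polylog}N$ under our parameters. Thresholding its answers gives $t=2t_0+\operatorname{polylog}N$, even for $R=r$. The gaps in Theorem 1 are thus not caused by DP alone.

Cheu and Ullman [6] separate robust shuffling from the central model for selection and learning. Our hybrid argument and the spectral estimate in Lemma 5 follow their approach. Asi et al. [3] prove a selection lower bound for adaptive Gaussian aggregation. Edmonds, Nikolov and Ullman [8] turn dual certificates for factorization mechanisms into hard distributions for local DP. These works do not treat two radii and two thresholds.

Combining duality with a maximum principle for analytic functions is an idea from population recovery [13, 15]. Discretizing a measure to obtain the zeros of a nearly extremal function is classical [17]. We apply both to a half-plane with two slits, one for each way an infrequent text can acquire a high score.

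## 4 Synthesizing Texts via Signed Kernels

We score a candidate text $y$ by $\sum_i f(\langle x_i,y\rangle)$. Call $f$ *admissible* if it is nonnegative and nondecreasing on $[-1,1]$, and $f(s)=\sum_ka_ks^k$ there with $\sum_k|a_k|\le3$. The coefficients may be negative.

**Technical challenges.** An infrequent text collects score from up to $t_0$ close users and from up to $N$ distant users. We want both contributions to stay near the noise level, while $f(s_r)$ is as large as possible. The next lemma is proved in Appendix A.

**Lemma 2 (Extremal kernels).** Let $\lambda<1$, let $M$ be large, and put $L=\log M$.

**(a)** If $\theta<\lambda$, there is an admissible $f$ with
$$f(1)\le L^{O(1)}M^{-\theta},\qquad f(s_R)\le L^{O(1)}M^{-1},\qquad f(s_r)=\Omega\big(M^{-\rho(\theta,\lambda)}/L\big).$$

**(b)** For each fixed $\gamma>0$, there is an admissible $f$ with
$$f(1)\le(1+o(1))f(s_r),\qquad f(s_R)\le L^{O(1)}M^{-1},\qquad f(s_r)\ge M^{-\lambda-\gamma}.$$

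### 4.1 The Complete Algorithm

We may assume $\varepsilon<1$. Given an admissible $f$ and an inverse-polynomial failure probability $\beta$, set
$$\sigma=\frac{4\sqrt{2\log(2/\delta)}}{\varepsilon},\qquad \Delta=1+4\sigma\sqrt{\log(2|\mathcal X|/\beta)} .$$

**Step 1: Public features.** Define
$$\phi(x)=\bigoplus_k\sqrt{|a_k|}\,x^{\otimes k},\qquad \psi(y)=\bigoplus_k\operatorname{sign}(a_k)\sqrt{|a_k|}\,y^{\otimes k}.$$
These vectors have squared norm at most $3$, and $\langle\phi(x),\psi(y)\rangle=f(\langle x,y\rangle)$. By the Johnson–Lindenstrauss lemma [11], we can replace them by vectors of dimension $O(N^2\log(2|\mathcal X|))$ and norm at most $2$, changing each inner product by at most $1/N$.

**Step 2: Noisy aggregation.** User $i$ submits $\phi(x_i)+\mathcal N(0,\frac{2\sigma^2}{N}I)$. The server learns the sum $Z$.

**Step 3: Offline selection.** The server outputs every $y\in\mathcal X$ with
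$$\langle Z,\psi(y)\rangle>t_0f(1)+Nf(s_R)+\Delta .$$

### 4.2 Privacy and Recall Guarantees

*Proof of Theorem 1(b) and (c).* The sum has sensitivity at most $4$, and any half of the users supply noise of variance at least $\sigma^2$. The protocol is therefore robustly $(\varepsilon,\delta)$-DP, by the Gaussian mechanism [7].

The noise in each score has standard deviation at most $2\sqrt2\,\sigma$. By a union bound, with probability at least $1-\beta$ every score is within $\Delta$ of $\sum_if(\langle x_i,y\rangle)$. Assume this event.

If $n_R(y)<t_0$, monotonicity bounds that sum by $t_0f(1)+Nf(s_R)$, so $y$ is not released. If $n_r(y)\ge t$, the sum is at least $tf(s_r)$, so $y$ is released whenever
$$t>\frac{t_0f(1)+Nf(s_R)+2\Delta}{f(s_r)}. \tag{2}$$
Definition 2 then holds for any $r^*$ below the minimum distance in $\mathcal X$. Since $\Delta=\widetilde O(1)$, the two parts of Lemma 2 with $M=N$ give (b) and (c). ∎

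**Larger tolerances.** On the same event, every released text has at least $t_0$ users within distance $R$. By the triangle inequality, the protocol satisfies $(R+r^*,t_0,r^*,\beta)$-SSP for all $r^*$ at once.

## 5 Lower Bound Analysis

We first show that no kernel substantially beats Lemma 2(a). Duality turns this into two distributions with almost equal moments. We then show that no one-shot mechanism, linear or not, can tell the resulting datasets apart.

### 5.1 Hard Distributions

In this subsection, $M>1$ and $0<s_2<s_1<1$ are arbitrary, subject to
$$\lambda':=\frac{1-s_1}{1+s_1}\cdot\frac{1+s_2}{1-s_2}>\theta .$$
Put $\rho'=\rho(\theta,\lambda')$. For a real polynomial $f=\sum_ka_ks^k$, define
$$\|f\|=\max\Big\{\sum_k|a_k|,\ \ M^\theta\max_{[s_2,1]}|f|,\ \ M\max_{[-1,s_2]}|f|\Big\}.$$
When $\theta=0$, the middle term is redundant and we omit it.

**Lemma 3 (Limit on kernels).** $|f(s_1)|\le M^{-\rho'}\|f\|$.

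The proof is in Appendix A.

**Lemma 4 (Matching moments).** For every $K\ge6$, there are probability measures $P,Q$ on $[-1,1]$ such that:

1. $|\mathbb E_Ps^k-\mathbb E_Qs^k|\le1/(KM)$ for all integers $k\ge0$.
2. $P(\{s_1\})\ge M^{\rho'-1}/K$.
3. $Q((s_2,1])\le M^{\theta-1}/K$, and $Q((s_2,1])=0$ if $\theta=0$.
4. $Q(\{0\})\ge1/2$.

*Proof.* The norm $\|\cdot\|$ embeds the polynomials isometrically in a weighted maximum-norm sum of $\ell_1$, $C[s_2,1]$ and $C[-1,s_2]$. By Lemma 3, the functional $f\mapsto M^{\rho'}f(s_1)$ has norm at most $1$. The Hahn–Banach and Riesz representation theorems give
$$M^{\rho'}f(s_1)=\sum_kc_ka_k+\int f\,dm_1+\int f\,dm_2 .$$
Here $|c_k|\le1$, and $m_1,m_2$ are signed measures on $[s_2,1]$ and $[-1,s_2]$, of total variation at most $M^\theta$ and $M$, respectively. If $\theta=0$, then $m_1=0$.

Let $A$ be $m_1^-+m_2^-$ plus an atom of mass $M^{\rho'}$ at $s_1$, and let $B=m_1^++m_2^+$. Taking $f=s^k$ shows that their $k$-th moments differ by $c_k$. Both measures have mass at most $3M\le KM/2$.

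Add an atom at $0$ to each to bring its mass to $KM$, and normalize to obtain $P$ and $Q$. The added atoms equalize the zeroth moments and affect no other moment. All four properties follow. ∎

### 5.2 Indistinguishability for One User

Let $\mathcal X=\{\pm d^{-1/2}\}^d$. An *$s$-copy* of $v\in\mathcal X$ is obtained by flipping each coordinate independently with probability $(1-s)/2$. Let $P_v$ be the law of an $s$-copy of $v$ with $s\sim P$, and define $Q_v$ likewise.

We use a standard truncation fact.

**(T)** If probability measures satisfy $\pi(S)\le\Lambda\pi_0(S)+\delta$ for all $S$, where $\Lambda\ge1$, then some probability measure $\pi'\le\Lambda\pi_0$ is within total variation distance $\delta$ of $\pi$.

Indeed, $\min(\pi,\Lambda\pi_0)$ has mass at least $1-\delta$, and the missing mass can be taken from $\Lambda\pi_0-\min(\pi,\Lambda\pi_0)$.

**Lemma 5 (One user).** Let $W'_x\le\Lambda W_\perp$ be probability measures, for $x\in\mathcal X$. Let $p_v$ and $q_v$ be their mixtures over $x\sim P_v$ and $x\sim Q_v$. For uniform $v$,
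$$\mathbb E_v\operatorname{TV}(p_v,q_v)\le\frac{\sqrt\Lambda}{2KM},\qquad \mathbb E_v\,\chi^2(p_v\|q_v)\le\frac{2\Lambda}{(KM)^2}.$$

*Proof.* Take densities with respect to $W_\perp$. Let $g(x,\omega)\in[0,\Lambda]$ be the density of $W'_x$, and let $\bar g(\omega)$ be its average over uniform $x$.

Averaging over an $s$-copy multiplies each Fourier character of degree $k$ by $s^k$. Parseval's identity and Lemma 4(1) therefore give
$$\mathbb E_v\big(p_v(\omega)-q_v(\omega)\big)^2\le\frac{\mathbb E_x\,g(x,\omega)^2}{(KM)^2}\le\frac{\Lambda\,\bar g(\omega)}{(KM)^2}.$$
The first claim follows from Cauchy–Schwarz and $\int\bar g\,dW_\perp=1$. A $0$-copy is uniform, so Lemma 4(4) gives $q_v\ge\bar g/2$. This proves the second claim. ∎

### 5.3 Overall Lower Bound

*Proof of Theorem 1(a).* Put $\eta=\log^{-2}N$, and apply Lemma 4 with
$$s_1=s_r+\eta,\qquad s_2=s_R-2\eta,\qquad M=N,\qquad K=25\sqrt\Lambda .$$
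Then $\lambda'=\lambda-O(\eta)$. The integrand in (1) is at most $(1-x^2)^{-1/2}$, so $\rho'\ge\rho(\theta,\lambda)-O(\sqrt\eta)$. Hence $N^{\rho'}=\Omega(N^{\rho(\theta,\lambda)})$, including when $\lambda=1$.

**The two datasets.** User 1 holds a uniform $v$. The last $\lceil N/2\rceil$ users hold independent uniform texts. The other $n=\lfloor N/2\rfloor-1$ users draw independently from $P_v$ in the first dataset, and from $Q_v$ in the second.

Thus user $i$ holds a $\xi_i$-copy of $v$, where $\xi_1=1$ and $\xi_i=0$ in the last half. By Hoeffding's inequality [10] and $d\eta^2\ge6\log N$, with probability $1-o(1)$,
$$|\langle x_i,x_j\rangle-\xi_i\xi_j|\le\eta\quad\text{for all }i\ne j. \tag{3}$$

**Their outputs must differ.** Let $\mathcal E$ be the event $\operatorname{dist}(v,\widetilde V)\le r^*$, and suppose that $t\le N^{\rho'}/(4K)$.

In the first dataset, with probability $1-o(1)$, at least $t$ users have $\xi_i=s_1$. Under (3), they lie within $r$ of $v$. Recall then gives $\Pr[\mathcal E]\ge2/3-o(1)$.

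In the second dataset, under (3), every user within $R$ of $v$ has $\xi_i>s_2$. By Lemma 4(3) and Markov's inequality, with probability at least $1-1/K$ there are fewer than $N^\theta$ such users besides user 1. In that case $n_R(v)<t_0$. Protection then gives $\Pr[\mathcal E]\le1/3+0.04+o(1)$.

**Their outputs are close.** Condition on the texts of the last half, which leaves $v$ uniform. Switch the $n$ users from $P_v$ to $Q_v$ one at a time.

When switching user $i$, take the distributions $W_x$ from Definition 1 and truncate them by (T). They do not depend on $v$. Given $v$ and all other texts, the same map $F$ applies before and after the switch. On each side, simulation and truncation each cost at most $\delta$. By Lemma 5, the switch changes the joint law of $(v,\widetilde V)$ by at most $4\delta+\sqrt\Lambda/(2KN)$ in total variation.

The total change is at most
$$2N\delta+\frac{\sqrt\Lambda}{4K}\le0.03 .$$
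This contradicts the two bounds on $\Pr[\mathcal E]$. Hence $t>N^{\rho'}/(4K)$. ∎

**Precision in place of SSP.** The experiments in [1] also measure precision, with tolerance $0.75$ at $r=0.5$. Take $R=r$ and any fixed tolerance with $2r^*<\sqrt{4-r^2}$, which includes those values. Replace protection by the following requirement: with probability at least $2/3$, every output lies within $r^*$ of some $x_i$ with $n_r(x_i)\ge t_0$. The bound $t=\Omega(N)$ still holds.

To see this, consider the second dataset on the good events above. If two users are within $r$, then $\xi_i\xi_j\ge s_r-\eta$. Their parameters therefore have the same sign, and both have magnitude at least $s_r-\eta>s_2$. Fewer than $t_0$ users have $\xi_i>s_2$, and $t_0\ge2$. So every frequent text has $\xi_i\le-s_r+\eta$, and lies at distance at least $\sqrt{4-r^2}-o(1)$ from $v$. Precision then excludes $\mathcal E$, and the rest of the proof is unchanged.

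## 6 Consequences for Distributed Implementations

### 6.1 Fre-E2T with Arbitrary Buckets

Fre-E2T [1, Algorithm 1] assigns texts to buckets by a public, data-independent rule, and samples each user with probability $p_s$. For each bucket with at least $\tau\ge1$ sampled users, it releases their number and the sum of their embeddings plus $\mathcal N(0,\sigma_F^2I)$. The synthetic texts are computed from this summary.

The count and the sum use the same sample, so the summary is not simply a sum with independent noise. A simulation is needed.

**Theorem 6 (Fre-E2T is one-shot).** Suppose that $p_s=\Omega(1)$, that the thresholded counts are $(\varepsilon,\delta)$-DP under adding a user, and that $\sigma_F=\Omega(\sqrt{\log(1/\delta)})$. Then Fre-E2T is $(O(1),\delta)$-one-shot, for every bucketing rule and every post-processing. In particular, Theorem 1(a) applies to it.

These conditions describe the calibration in [1] when $\varepsilon$, $p_s$ and the sensitivity parameter are constants.

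*Proof.* **The channel.** User $i$ holds $x$ and draws the sampling coin. Let $\alpha_\ell\in\{0,1\}$ indicate that this user is sampled into bucket $\ell$. Put $\Lambda_1=e^\varepsilon/p_s$. The channel $W_x$ reveals the bucketing rule and, for each bucket, the following quantities with independent noises:
$$e_\ell=\alpha_\ell\vee\operatorname{Bernoulli}(1/\Lambda_1),\qquad U_\ell=\alpha_\ell x+\mathcal N\big(0,\tfrac{\sigma_F^2}2I\big),\qquad u_\ell=\alpha_\ell+\mathcal N\big(0,\tfrac{\sigma_F^2}2\big).$$
Let $W_\perp$ be the case in which all $\alpha_\ell=0$.

At most one $\alpha_\ell$ is nonzero. The bits therefore have likelihood ratio at most $\Lambda_1$, and the Gaussian part is shifted by a vector of norm at most $\sqrt2$. By the assumption on $\sigma_F$ and the Gaussian tail bound, Definition 1(1) holds with $\Lambda=O(1)$.

**Simulating a count.** The simulator knows the other users' texts. Suppose that $m$ of them lie in bucket $\ell$. Let $\pi_0$ and $\pi_1$ be the laws of $\operatorname{Bin}(m,p_s)$ and $1+\operatorname{Bin}(m,p_s)$, with values below $\tau$ replaced by $\perp$.

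Privacy of the counts gives $p_s\pi_1(S)\le e^\varepsilon\pi_0(S)+\delta$. By (T), some $\pi_1'\le\Lambda_1\pi_0$ is within $\delta/p_s$ of $\pi_1$. As in the reduction of DP to randomized response [12], write
$$\pi_0=\Lambda_1^{-1}\pi_1'+(1-\Lambda_1^{-1})\pi''$$
for a probability measure $\pi''$. Draw the count $j$ from $\pi_1'$ if $e_\ell=1$, and from $\pi''$ otherwise. Its law is $\pi_0$ if $\alpha_\ell=0$, and $\pi_1'$ if $\alpha_\ell=1$.

**Simulating a sum.** If $j\ne\perp$, then $1\le j\le m$. Sample $j$ of the other users in the bucket without replacement, and let $y_1,\dots,y_j$ be their texts. Output
$$y_1+\dots+y_j+U_\ell-u_\ell y_j+\mathcal N\big(0,\tfrac{\sigma_F^2}2(I-y_jy_j^\top)\big).$$
The total noise covariance is $\sigma_F^2I$. If $\alpha_\ell=0$, the signal is the sum over $j$ random other users. If $\alpha_\ell=1$, it is $x$ plus the sum over $j-1$ random other users. Both are the correct conditional laws.

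The only error is the replacement of $\pi_1$ by $\pi_1'$ in one bucket, which matters only when user $i$ is sampled. It is at most $p_s\cdot\delta/p_s=\delta$. ∎

### 6.2 Comparison with Local DP

In a non-interactive local protocol, the server sees each user's message separately. Each message must be $(\varepsilon,\delta)$-DP for every value of the public coins.

**Theorem 7 (Local model).** Let $\theta'=\max(2\theta-1,0)$, and suppose that $\theta'<\lambda<1$. In the worst case over $\mathcal X$, the optimal recall threshold of non-interactive local protocols is $\widetilde\Theta\big(N^{(1+\rho(\theta',\lambda))/2}\big)$.

*Proof.* Put $M=\sqrt N$.

For the upper bound, each user adds noise of variance $\sigma^2$, and we replace $\Delta$ by $M\Delta$. Use Lemma 2(a) with $\theta'$. Since $t_0=O(M^{1+\theta'})$, the numerator in (2) is $\widetilde O(M)$. This gives $t=\widetilde O(M^{1+\rho(\theta',\lambda)})$.

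For the lower bound, repeat Section 5.3, applying Lemma 4 with this $M$ and with $\theta'$. With probability $1-o(1)$, the first dataset has $\Omega(M^{1+\rho(\theta',\lambda)})$ users within $r$ of $v$. In the second, the expected number of users $i\neq1$ with $\xi_i>s_2$ is at most $N^\theta/K$, and it is zero when $\theta\le1/2$. The two bounds on $\Pr[\mathcal E]$ follow as before.

Condition on the public coins, and truncate the randomizers of the $n$ switched users by (T). This costs at most $2n\delta\le0.01$ in total. Given $v$, the messages are independent. By Lemma 5 and $\mathrm{KL}\le\chi^2$, the two joint laws of $v$ and the messages have KL divergence at most $2n\Lambda/(KM)^2\le1/625$. Pinsker's inequality bounds the overall total variation by $0.04$, which is again a contradiction. ∎

## 7 Design Choices and Limitations

**Choosing the radii.** Table 1 evaluates the exponents at $r=0.5$, the radius used in [1]. Separating the two radii is necessary for any sublinear worst-case guarantee.

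*Table 1: Exponents of $N$ at $r=0.5$.*

| $R$ | Transition point $\lambda$ | Optimal one-shot $t$ at $t_0=2$ |
|---|---|---|
| 0.50 | 1 | 1 |
| 0.75 | 0.407 | 0.267 |
| 1.00 | 0.200 | 0.128 |
| 1.25 | 0.104 | 0.066 |

**Efficiency.** Our protocol sends $\widetilde O(N^2)$ real numbers per user and searches all of $\mathcal X$. It establishes the statistical limit and is not a practical replacement for Fre-E2T. We do not know whether short messages can attain the same curve.

**Tolerance.** The lower bound holds for every common tolerance $r^*$, and the matching protocol uses a small one. For a prescribed $r^*<R-r$, the protocol must be run with $R-r^*$ in place of $R$. We do not claim tightness in that case.

**Scope.** The lower bound is asymptotic and concerns worst-case data, so it does not contradict the benchmark results of [1]. It does not cover protocols that adapt their features over several rounds, or general secure computation between the servers. Theorem 6 concerns the released summary. It does not cover the padded sub-threshold counts seen by the synthesis server, which Fre-E2T does not use to produce texts.

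## 8 Conclusion

For one-shot private synthesis from unit-norm embeddings, the worst-case cost of semantic support protection follows the explicit curve (1). Below $t_0=N^\lambda$, the protected texts and the recoverable texts are separated by a polynomial factor in frequency. Above it, one noisy sum brings the two thresholds within a factor $1+o(1)$. No change to the buckets or the inverter of Fre-E2T can go beyond this curve.

## Appendix A: Proofs for the Extremal Kernels

Let $\mathbb H=\{\operatorname{Re}z>0\}$, with Green function $G(z,x)=\log\big|\frac{z+x}{z-x}\big|$ for $x>0$. We use two classical facts [16, 17].

- **Extended maximum principle.** Let $u$ be subharmonic and bounded above on a domain in $\mathbb H$. If $\limsup u\le0$ at all but finitely many boundary points, counting $\infty$, then $u\le0$.
- **Riesz decomposition.** Let $h\ge0$ be superharmonic on $\mathbb H$, with $-\nabla^2h=2\pi\nu$ and $\nu$ carried by $(0,\infty)$. Then $h$ equals $\int G(\cdot,x)\,d\nu(x)$ plus a nonnegative harmonic function.

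### A.1 A Half-Plane with Two Slits

Let $J=(0,\theta]\cup[1,\infty)$ and $\Omega=\mathbb H\setminus J$. The first slit is empty when $\theta=0$.

**Lemma 8 (Potential).** There is a bounded continuous $h\ge0$ on $\mathbb H$ that is harmonic on $\Omega$ and tends to $0$ at every nonzero point of the imaginary axis. On the positive axis, $h(z)$ equals $\theta$ on $(0,\theta]$, $\rho(\theta,z)$ on $(\theta,1)$, and $1$ on $[1,\infty)$. Moreover,
$$h(z)=\int_JG(z,x)\,d\nu(x),\qquad d\nu(x)=\frac2{\pi^2}\sqrt{\Big|\frac{x^2-\theta^2}{1-x^2}\Big|}\,\frac{dx}x .$$

*Proof.* Squaring maps $\Omega$ conformally onto $\mathbb C\setminus((-\infty,\theta^2]\cup[1,\infty))$. Hence
$$w(z)=\sqrt{\frac{z^2-\theta^2}{1-z^2}}$$
maps $\Omega$ conformally onto $\{\operatorname{Re}w>0\}$. The first slit, the imaginary axis and the second slit correspond to imaginary $w$ with $|w|<\theta$, $\theta<|w|<1$ and $|w|>1$, respectively.

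On $\{\operatorname{Re}w>0\}$, the function $\operatorname{Re}\arctan w$ takes values in $(0,\pi/2)$. Its boundary value is $0$ for $|w|<1$ and $\pi/2$ for $|w|>1$. Put
$$H=\frac2\pi\Big(\arctan w+\theta\arctan\frac\theta w\Big),\qquad h=\operatorname{Re}H .$$
Then $h$ is bounded and nonnegative, and has the stated values on the slits and on the imaginary axis. Differentiation gives $H'(z)=\frac2\pi w(z)/z$, which yields (1) on $(\theta,1)$.

When a slit is approached from above, $w=i|w|$, so the upward derivative of $h$ is $-\frac2\pi|w|/x$. The situation below the slit is symmetric. The endpoints carry no point mass, since the gradient is $O(|z-1|^{-1/2})$ near $1$ and bounded near $\theta$. Thus $-\nabla^2h=\frac4\pi|w|\,dx/x=2\pi\nu$.

The harmonic term in the Riesz decomposition lies between $0$ and $h$. It vanishes by the extended maximum principle. ∎

*Proof of Lemma 3.* Assume $\|f\|=1$. The map
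$$z(s)=\frac{1-s}{1+s}\cdot\frac{1+s_2}{1-s_2} \tag{4}$$
sends the unit disc onto $\mathbb H$, the interval $(-1,s_2]$ onto $[1,\infty)$, and $s_1$ to $\lambda'$. Define $\widehat f(z(s))=f(s)$.

Then $|\widehat f|\le1$ on $\mathbb H$, $|\widehat f|\le M^{-\theta}$ on the first slit, and $|\widehat f|\le M^{-1}$ on the second. The function $\log|\widehat f|+h\log M$ is subharmonic and bounded above on $\Omega$. Its upper limit is nonpositive at every boundary point other than $0$ and $\infty$. It is therefore nonpositive at $\lambda'$, where $h=\rho'$. ∎

### A.2 Attaining the Bound

**Lemma 9 (Blaschke product).** For large $M$ and $L=\log M$, there is an analytic $b$ on $\mathbb H$ with $|b|\le1$ such that
$$0\le b(z)\le L^{O(1)}M^{-h(z)}\quad\text{for all }z>0 .$$
On each fixed compact subinterval of $(\theta,1)$, we also have $b(z)=\Omega(M^{-h(z)})$.

*Proof.* Let $\nu_L=\frac L2\nu$. Each nonempty slit has infinite mass. Starting from its endpoint $\theta$ or $1$, cut it into consecutive cells of $\nu_L$-mass $1$. Let $\{\zeta_j\}$ be the set of all cell endpoints, and put
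$$b(z)=\prod_j\Big(\frac{z-\zeta_j}{z+\zeta_j}\Big)^2 .$$
The density of $\nu$ with respect to $dx/x$ is $O(1+|\log x|^{-1/2})$. The endpoints therefore tend to $0$ or $\infty$ at least geometrically, and the product converges locally uniformly. It satisfies $|b|\le1$. For real $z>0$, it is nonnegative and
$$-\log b(z)=2\sum_jG(z,\zeta_j).$$

Fix $z>0$ that is not an endpoint. The function $G(z,x)=\log\coth(\frac12|\log(x/z)|)$ decreases as $x$ moves away from $z$. So, for each cell $I$ not containing $z$,
$$G(z,\text{far endpoint of }I)\le\int_IG(z,x)\,d\nu_L(x)\le G(z,\text{near endpoint of }I). \tag{5}$$

**Upper bound.** At most one cell contains $z$, and we claim that its integral is $O(\log L)$. The part with $|\log(x/z)|\ge L^{-4}$ contributes $O(\log L)$, since the cell has mass $1$. By the density bound and the rearrangement inequality, the rest contributes at most
$$O(L)\int_{|y|\le L^{-4}}\log\frac3{|y|}\,\big(1+|y+\log z|^{-1/2}\big)\,dy=O(L^{-1}\log L).$$
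The other cells have distinct near endpoints. Summing (5) and using Lemma 8 gives $2\sum_jG(z,\zeta_j)\ge Lh(z)-O(\log L)$, uniformly in $z$. At the endpoints themselves, $b=0$.

**Lower bound.** For $z\in(\theta,1)$, every $\zeta_j$ other than $\theta$ and $1$ is the far endpoint of exactly one cell. Summing (5) gives
$$2\sum_jG(z,\zeta_j)\le Lh(z)+2G(z,\theta)+2G(z,1),$$
where $G(z,0)=0$. The last two terms are bounded on compact subintervals of $(\theta,1)$. ∎

*Proof of Lemma 2.* Use the map (4) with $s_2=s_R$, so that $z(s_r)=\lambda$.

Suppose that $g=\sum_kg_ks^k$ is analytic on the unit disc, bounded by $1$ in modulus, and nonnegative on $(-1,1)$. Then
$$f(s)=\int_{-1}^sg$$
is admissible. It is clearly nonnegative and nondecreasing. Since $\sum_kg_k^2\le1$, its coefficients have absolute sum at most
$$f(0)+\sum_k\frac{|g_k|}{k+1}\le1+\frac\pi{\sqrt6}<3 .$$

**Part (a).** Take $g(s)=b(z(s))$. We have $h\ge\theta$ on the positive axis and $h=1$ on $[1,\infty)$, so Lemma 9 gives the bounds on $f(1)$ and $f(s_R)$. Near $\lambda$, the function $h$ is Lipschitz. Hence $g=\Omega(M^{-\rho(\theta,\lambda)})$ on $[s_r-1/L,s_r]$, which gives the bound on $f(s_r)$.

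**Part (b).** Apply Lemma 9 with $\lambda$ in place of $\theta$. Fix a small constant $\kappa>0$, and put
$$j=\lceil\kappa^{1/4}L\rceil,\qquad g(s)=b(z(s))\Big(\frac{1-s}2\Big)^j,\qquad q=\Big(\frac{1-s_r}2\Big)^j .$$
The bound on $f(s_R)$ holds as before. On $[s_r,1)$, we have $g\le L^{O(1)}qM^{-\lambda}$, so
$$f(1)-f(s_r)\le L^{O(1)}qM^{-\lambda}.$$

Now let $s\in[s_r-2\kappa,s_r-\kappa]$. By (1), $h(z(s))\le\lambda+O(\kappa^{3/2})$. Also, $1-s\ge(1-s_r)(1+\kappa)$, so the second factor of $g$ is at least $qM^{\kappa^{5/4}/2}$. For small $\kappa$, this gain dominates the loss, and
$$f(s_r)=\Omega\big(qM^{-\lambda+\kappa^{5/4}/4}\big).$$
Therefore $f(1)=(1+o(1))f(s_r)$. Finally, $q=\Omega(M^{-O(\kappa^{1/4})})$, so $f(s_r)\ge M^{-\lambda-\gamma}$ when $\kappa$ is small enough and $M$ is large. ∎
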